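# High-dimensional Minimum Variance Portfolios: A Sparse Spot Precision Matrix Need Not Help

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large minimum variance portfolio can be estimated consistently when the inverse of the integrated covariance matrix is sparse, an assumption usually justified by conditional independence of returns. We show that conditional independence at every instant is not enough if volatility may vary within sampling intervals. Suppose that all spot precision matrices are supported on one known graph and have eigenvalues in a sufficiently wide fixed interval. For suitable graphs of maximum degree three, the minimax relative excess risk with $p$ assets and $n$ observations has order $\min(1,p/n)$, and order $\min(1,p/\sqrt n)$ under Gaussian microstructure noise. These are the rates without sparsity. If there is no noise and $p/n\to\rho<1$, taking the degree and the eigenvalue range to be large constants brings the lower bound on the risk ratio arbitrarily close to $1/(1-\rho)$, the value for the plug-in portfolio with i.i.d. returns. Degree three is the smallest possible, and diagonal dominance is a sharp boundary for the phenomenon. The constructions rest on an exact identity for expander graphs.

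**Key Words:** Minimum variance portfolio; High frequency; Minimax lower bound; Conditional independence; Expander graph.

**JEL Codes:** C13, C55, C58, G11

## 1 Introduction

### 1.1 Background

For $p$ assets with covariance matrix $\Sigma$, a portfolio $w$ with $w^\top\mathbf 1=1$ has risk $R(w)=w^\top\Sigma w$. The minimum variance portfolio (MVP) and its risk are

$$w_{\rm opt}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\qquad R_{\min}=\frac1{\mathbf 1^\top\Sigma^{-1}\mathbf 1}. \tag{1.1}$$

With high-frequency data, $\Sigma=\int_0^1\Sigma_t\,dt$ is the integrated covariance (ICV) matrix. Cai, Hu, Li and Zheng (2018), henceforth CHLZ, ask for *ratio consistency*, $R(\widehat w)/R_{\min}\to1$. The plug-in portfolio fails this test: for i.i.d. Gaussian returns and $p/n\to\rho<1$, its risk ratio tends to $1/(1-\rho)$. CHLZ prove that if $\Sigma^{-1}$ is sparse, ratio consistency is attainable even for $p$ far larger than $n$. They need no smoothness of the spot covariance $\Sigma_t$.

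CHLZ motivate sparsity by conditional independence between stocks. Brownlees et al. (2018) and Koike (2019) also assume a sparse inverse ICV matrix and read it as a network. In a diffusion, however, conditional independence of the instantaneous returns is a property of $\Sigma_t^{-1}$, and integration does not preserve the zeros of an inverse. The simulation design of CHLZ happens to make both inverses banded. This leaves two questions: (1) *Does ratio consistency survive when sparsity is imposed on the spot precision matrix?* (2) *If not, what must be added?*

There is reason to expect a positive answer to the first. The inverse of a sparse, well-conditioned matrix decays exponentially with graph distance (Demko et al. (1984)), and this decay survives integration. Sparse precision matrices that vary smoothly can be estimated (Zhou et al. (2010), Lu et al. (2018)). The closest lower bounds concern sparse precision matrices (Cai et al. (2016)), sparse ICV matrices (Tao et al. (2013)) and the MVP under a sparse covariance matrix (Lee and Lee (2021)). They use constant matrices, and at bounded sparsity they depend on the dimension only through $\log p$.

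### 1.2 Main contributions

We show that the answer to the first question is negative. When volatility may vary within sampling intervals, a known graph of degree three can leave the minimax rate exactly where it is without sparsity. With larger bounded degrees and condition numbers, even the constant $1/(1-\rho)$ cannot be improved. Under noise, inconsistency persists for volatility that changes very little between consecutive observations.

For the second question we locate three boundaries. Consistency for $p\gg n$ is possible at degree two and can fail at degree three. At bounded degree, it is possible when the off-diagonal absolute row sums are at most $\tau$ times the diagonal with $\tau<1$, and it can fail for every $\tau>1$. When $\tau<1$, the degree may grow like $n^{o(1)}$ but not like any power of $n$.

The source of these results is an identity. On an expander graph, $I-\beta\mathbf 1\mathbf 1^\top/p$ is an exact average of inverses of sparse, well-conditioned matrices. In coarse geometry, $\mathbf 1\mathbf 1^\top/p$ is the standard example of a *ghost*: its entries tend to zero, yet it is a norm limit of finite-range operators (Higson et al. (2002), Roe and Willett (2014)). That example suggested our construction. We are not aware of an earlier representation by positive averages of inverses with fixed range and condition number.

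### 1.3 Organization

Section 2 treats the portfolio and Section 3 the minimum risk. Section 4 discusses the scope of the results. The Appendix contains the proofs.

## 2 Estimating the MVP

### 2.1 High-frequency data and spot sparsity

The latent log-price satisfies

$$dX_t=\Theta_t\,dW_t,\qquad X_0=0,\qquad \Sigma_t=\Theta_t\Theta_t^\top,\qquad t\in[0,1],$$

where $W$ is a $p$-dimensional Brownian motion and $\Theta$ is adapted and càdlàg. We observe

$$Y_\ell=X_{\ell/n}+\varepsilon_\ell,\qquad \ell=0,\dots,n.$$

The $\varepsilon_\ell$ are i.i.d. $N(0,\nu^2I)$, independent of $(X,\Theta)$, and $\nu\ge0$ is fixed. The effective sample size is

$$m=n\ \text{ if }\nu=0,\qquad m=\sqrt n\ \text{ if }\nu>0.$$

Fix a graph $G$ on the assets, $\delta\in(0,1)$ and $\tau\in(0,\infty]$. Let $\mathcal S(G,\delta,\tau)$ be the set of symmetric matrices $\Omega$ that satisfy the following.

**Assumption:**

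**A** The eigenvalues of $\Omega$ lie in $[\delta,1/\delta]$.

**B** $\Omega_{ij}=0$ whenever $i\ne j$ are not adjacent in $G$.

**C** $\sum_{j\ne i}|\Omega_{ij}|\le\tau\,\Omega_{ii}$ for every $i$.

The ratio in C is the gross exposure of the best hedge of asset $i$ by the other assets. When $\tau=\infty$, C is void and we drop $\tau$ from the notation.

Let $\mathcal P(G,\delta,\tau)$ be the class of models in which, almost surely, $\Sigma_t^{-1}\in\mathcal S(G,\delta,\tau)$ for all $t$. These models satisfy the conditions of CHLZ on eigenvalues, drift, volatility, sampling and noise. Only the sparsity condition has moved, from $\Sigma^{-1}$ to $\Sigma_t^{-1}$.

Risks are always computed with the ICV matrix. Define the relative excess risk and its minimax median by

$$\mathcal E(w)=\frac{R(w)}{R_{\min}}-1,\qquad 
\mathcal E^*(G,\delta,\tau)=\inf\Big\{x\ge0:\ \inf_{\widehat w}\sup_{P\in\mathcal P(G,\delta,\tau)}P\big(\mathcal E(\widehat w)>x\big)<\tfrac12\Big\}.$$

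The estimator may use $G,\delta,\tau$ and $\nu$. All statements are for sufficiently large $n$ and $p$. Constants $c,C>0$ may depend on fixed parameters but not on $n$ or $p$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 Time averaging creates a dense component

Let $\mu(d\phi)=\frac2\pi\sin^2\phi\,d\phi$, a probability measure on $[0,\pi]$.

**Proposition 1.** *Let $B$ be symmetric with $Bu=u$ for a unit vector $u$, and with all other eigenvalues in $[-\lambda,\lambda]$. For $\lambda<r<1$ put*

$$\Omega_\phi=I-\frac{2\cos\phi}{r}B+\frac1{r^2}B^2. \tag{2.1}$$

*The eigenvalues of $\Omega_\phi$ lie between $\min(1-\lambda/r,\,1/r-1)^2$ and $(1+1/r)^2$, and*

$$\int\Omega_\phi^{-1}\,\mu(d\phi)=I-(1-r^2)\,uu^\top. \tag{2.2}$$

Take $B$ to be the normalized adjacency matrix of a cubic expander, so that $u=\mathbf 1/\sqrt p$. Each $\Omega_\phi$ has at most nine off-diagonal entries per row, yet the average retains no trace of the graph. Changing the signs of assets preserves the graph and turns $u$ into any vector with entries $\pm p^{-1/2}$. One known graph therefore accommodates $p$ unknown signs, which affect the ICV matrix only through entries of size $1/p$.

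### 2.3 The minimax rate

Let $K_p$ be the complete graph, for which Assumption B is void.

**Theorem 1.** *There exist $\delta_0>0$ and graphs $G_p$ of maximum degree three such that, for every fixed $\delta\le\delta_0$,*

$$c\min\Big(1,\frac pm\Big)\le\mathcal E^*(G_p,\delta)\le\mathcal E^*(K_p,\delta)\le C\min\Big(1,\frac pm\Big).$$

*The lower bound holds already for deterministic volatility with period $1/n$.*

**Remark 1.** On this class ratio consistency is possible if and only if $p=o(n)$ without noise, and $p=o(\sqrt n)$ with noise. If the same graph supported $\Sigma^{-1}$, Theorems 1 and 2 of CHLZ would require only $\log p=o(m)$.

**Remark 2.** With deterministic volatility of period $1/n$, the latent returns are i.i.d. Gaussian. The theorem thus also covers $n$ daily returns when the spot covariance repeats the same intraday pattern every day.

### 2.4 The case with no microstructure noise: the plug-in constant

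**Theorem 2.** *Let $\nu=0$ and $p/n\to\rho\in(0,\infty)$. Let $A<1/(1-\rho)$ if $\rho<1$, and let $A<\infty$ be arbitrary if $\rho\ge1$. There exist constants $d,\delta$ and graphs $G_p$ of maximum degree at most $d$ such that*

$$\inf_{\widehat w}\ \sup_{P\in\mathcal P(G_p,\delta)}P\Big(\frac{R(\widehat w)}{R_{\min}}>A\Big)\longrightarrow1 .$$

*This holds already for deterministic volatility with period $1/n$.*

**Remark 3.** In this periodic submodel, for $\rho<1$, the risk ratio of the plug-in portfolio tends to $1/(1-\rho)$; see (3.8) in CHLZ. Hence $1/(1-\rho)$ is exactly the best constant that can be guaranteed there for all bounded degrees and condition numbers. It is attained by a portfolio that ignores the graph.

### 2.5 The case with microstructure noise: gradual volatility

Under noise, inconsistency does not need oscillation within a sampling interval.

**Theorem 3.** *Let $\nu>0$. There exist $\delta,c,C>0$ and graphs $G_p$ of maximum degree at most nine such that $\mathcal E^*(G_p,\delta)\ge c$ whenever $p\ge C\sqrt n$, even if the class is restricted to deterministic volatility with*

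$$\|\Sigma_t-\Sigma_s\|\le C\sqrt n\,|t-s|^{2/3}\quad\text{for all }s,t. \tag{2.3}$$

Under (2.3) the spot covariance is continuous and moves by $O(n^{-1/6})$ between consecutive observations.

### 2.6 When spot sparsity does help

**Theorem 4.** *(i) Let $G$ have maximum degree at most $d$, where $d\ge2$. Suppose either that $\tau<1$, and put $\chi=\tau$, or that $d=2$, and put $\chi=(1-\delta^2)/(1+\delta^2)$. Then*

$$\mathcal E^*(G,\delta,\tau)\le C\Big(\frac{\log p}m\Big)^{a},\qquad a=\frac{\log(1/\chi)}{\log(d/\chi)}.$$

*The constant does not depend on $d$, and the estimator does not use the edges of $G$.*

*(ii) In each case below there are graphs $G_p$ of maximum degree at most $d$ with $\mathcal E^*(G_p,\delta,\tau)\ge c\min(1,p/m)$:*

- *(a) $\tau>1$ is arbitrary, and $d,\delta$ are suitable constants depending on $\tau$;*
- *(b) $\delta<1$ is arbitrary, $\tau=\infty$, and $d$ is a suitable constant depending on $\delta$;*
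- *(c) $\tau>0$, $\delta<1$ and $\epsilon>0$ are arbitrary, and $d=m^\epsilon$.*

**Remark 4.** Part (i) combines classical decay estimates with thresholding (Bickel and Levina (2008)). It is included to show that the lower bounds are sharp. The degree in Theorem 1 cannot be reduced, and $\tau=1$ is the critical exposure. If $\tau<1$ and $m\le p\le e^{\sqrt m}$, ratio consistency on all graphs of degree $d$ is possible if and only if $\log d=o(\log m)$. By (b), no fixed condition number above one suffices for all bounded degrees.

## 3 Estimating the Minimum Risk

Theorem 3 of CHLZ estimates $R_{\min}$ consistently in ultra-high dimension. That result does not extend to spot sparsity either.

**Theorem 5.** *For the graphs $G_p$ and any $\delta\le\delta_0$ as in Theorem 1,*

$$\inf_{\widehat R}\ \sup_{P\in\mathcal P(G_p,\delta)}P\left(\Big|\frac{\widehat R}{R_{\min}}-1\Big|\ge c\min\Big(1,\frac{\sqrt p}m\Big)\right)\ge\frac15 .$$

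In particular, under noise the minimum risk cannot be estimated consistently once $p$ is of order $n$.

## 4 Conclusion and Discussions

The guarantees of CHLZ allow arbitrary bounded heteroskedasticity and assume a sparse inverse ICV matrix. If the first feature is kept, the second cannot be replaced by instantaneous conditional independence alone, even with a known and constant graph. A bound below one on hedge exposures restores consistency at bounded degree.

These are worst-case results. They use expanders and volatility that changes on short time scales, and they do not assert that markets behave this way. We have not optimized $\delta_0$, settled the case $\tau=1$, or shown that the rate in Theorem 5 is sharp.

## A Appendix: Proofs

We first prove Proposition 1 and collect the tools shared by the theorems.

*Proof of Proposition 1.* Put $U_j(\phi)=\sin((j+1)\phi)/\sin\phi$. These functions are orthonormal in $L^2(\mu)$, and $|U_j|\le j+1$. For $|y|<1$ we have $(1-2y\cos\phi+y^2)^{-1}=\sum_{j\ge0}U_j(\phi)y^j$, so

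$$\int\frac{U_j(\phi)}{1-2y\cos\phi+y^2}\,\mu(d\phi)=y^j,\qquad |y|<1. \tag{A.1}$$

For $j=0$ and $|y|>1$, factoring out $y^2$ shows that the integral equals $y^{-2}$. Apply this with $y=x/r$ to each eigenvalue $x$ of $B$. The eigenvalue bounds follow from $1-2y\cos\phi+y^2=|1-ye^{i\phi}|^2$. □

**Expanders.** A *$\lambda$-expander* is a $D$-regular graph $H$ whose adjacency matrix divided by $D$, denoted $B$, has all eigenvalues on $\mathbf 1^\perp$ in $[-\lambda,\lambda]$. For $D\ge3$ and $\lambda>2\sqrt{D-1}/D$, such graphs exist on $N$ vertices for all large $N$ with $DN$ even (Friedman (2008), Bordenave (2020)). In particular cubic $0.95$-expanders exist, and $\lambda$ can be made arbitrarily small at bounded degree. We write $H^j$ for the graph joining vertices at distance at most $j$. It supports every polynomial in $B$ of degree at most $j$.

**The convex hull.** Let $\mathcal C=\mathcal C(G,\delta,\tau)$ be the convex hull of $\{\Omega^{-1}:\Omega\in\mathcal S(G,\delta,\tau)\}$. It is compact, so it contains all averages of its elements. It contains the diagonal matrices with entries in $[\delta,1/\delta]$. It is invariant under conjugation by diagonal sign matrices.

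Every $\Sigma\in\mathcal C$ is a finite convex combination $\sum_ja_j\Omega_j^{-1}$. Split each sampling interval into pieces of lengths $a_j/n$, and use the spot covariance $\Omega_j^{-1}$ on piece $j$. This defines a model $P_\Sigma\in\mathcal P(G,\delta,\tau)$ with ICV matrix $\Sigma$ and i.i.d. $N(0,\Sigma/n)$ latent returns.

**Information.** In the lower bounds $Y_0$ is ancillary, and we replace it by $0$. Let $\Delta$ be the $n\times n$ matrix with $1$ on the diagonal and $-1$ just below it, and let

$$K=(I+n\nu^2\Delta\Delta^\top)^{-1}.$$

The eigenvalues of $\Delta\Delta^\top$ are $4\sin^2\frac{(2j-1)\pi}{4n+2}\ge\frac{4j^2}{9n^2}$. Hence the eigenvalues $\kappa_j\in(0,1]$ of $K$ satisfy $\sum_j\kappa_j\le Cm$. Below, $n\times n$ matrices act on $\mathbb R^n\otimes\mathbb R^p$ through the first factor.

**Lemma 1.** *Let $P\in\mathcal P(G,\delta)$ have deterministic volatility. Put $\overline\Sigma_\ell=n\int_{(\ell-1)/n}^{\ell/n}\Sigma_t\,dt$ and $M=\operatorname{diag}(\overline\Sigma_\ell-I)_{\ell\le n}$. The laws of the observations satisfy*

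$$\mathrm{KL}(P,P_I)\le C\|K^{1/2}MK^{1/2}\|_F^2 .$$

*In particular, $\mathrm{KL}(P_\Sigma,P_I)\le Cm\|\Sigma-I\|_F^2$.*

*Proof.* The observed returns, multiplied by $\sqrt n$, are jointly Gaussian with covariance $K^{-1}+M$. The divergence is $\frac12\sum\{x-\log(1+x)\}$, summed over the eigenvalues $x$ of $K^{1/2}MK^{1/2}$. These satisfy $x\ge\delta-1$, so each term is at most $Cx^2$. □

**Separation.** Since $\Sigma w_{\rm opt}$ is a multiple of $\mathbf 1$,

$$\mathcal E(w)=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)\,(w-w_{\rm opt})^\top\Sigma\,(w-w_{\rm opt}). \tag{A.2}$$

Let $2k\le p\le16k$ and $0<\beta\le1/2$. For $\sigma\in\{-1,1\}^k$ define

$$v_\sigma=(2k)^{-1/2}(\mathbf 1_k^\top,\sigma^\top,0)^\top\in\mathbb R^p,\qquad \Sigma_\sigma=I-\beta v_\sigma v_\sigma^\top .$$

**Lemma 2.** *There are absolute constants $c_1,c_2>0$ with the following property. Suppose that for each $\sigma$ a model $P_\sigma$ has a deterministic ICV matrix $\Gamma_\sigma$, with $\|\Gamma_\sigma-\Sigma_\sigma\|\le c_1\beta$ and $\mathrm{KL}(P_\sigma,P_I)\le k/32$. Then, for large $k$, every $\widehat w$ satisfies $\max_\sigma P_\sigma(\mathcal E(\widehat w)>c_2\beta^2)\ge1/2$.*

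*Proof.* The Varshamov–Gilbert bound gives at least $e^{k/8}$ sign vectors at pairwise Hamming distance at least $k/4$. After negating all of them if necessary, at least half satisfy $\sigma^\top\mathbf 1\ge0$. Keep these.

Let $w^\sigma$ be the MVP of $\Sigma_\sigma$. We have

$$\Sigma_\sigma^{-1}\mathbf 1=\mathbf 1+\frac\beta{1-\beta}(v_\sigma^\top\mathbf 1)v_\sigma,\qquad \mathbf 1^\top\Sigma_\sigma^{-1}\mathbf 1\le2p.$$

So for $i\le k$ the difference $w^\sigma_i-w^\sigma_{k+i}$ is zero if $\sigma_i=1$, and at least $\beta/(2p)$ if $\sigma_i=-1$. Distinct retained vectors therefore satisfy

$$\|w^\sigma-w^{\sigma'}\|^2\ge\frac k8\Big(\frac\beta{2p}\Big)^2\ge\frac{\beta^2}{512\,p}.$$

On matrices with eigenvalues in $[1/4,2]$, the map $\Sigma\mapsto w_{\rm opt}$ is Lipschitz with constant $C/\sqrt p$. For small $c_1$, the MVPs of the $\Gamma_\sigma$ are thus $c\beta/\sqrt p$-separated. By (A.2), $\mathcal E(w)\ge cp\|w-w_{\rm opt}\|^2$. Hence, for small $c_2$, a portfolio with $\mathcal E\le c_2\beta^2$ identifies $\sigma$. By Fano's inequality, identification fails for some $\sigma$ with probability at least

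$$1-\frac{k/32+\log2}{k/8-\log2}\ge\frac12.\qquad\square$$

**Lemma 3.** *Suppose that, for a constant $\beta_0>0$,*

$$I-\beta_0v_{\mathbf 1}v_{\mathbf 1}^\top\in\mathcal C(G,\delta,\tau). \tag{A.3}$$

*Then $\mathcal E^*(G,\delta,\tau)\ge c\min(1,p/m)$.*

*Proof.* By convexity and sign invariance, $\Sigma_\sigma\in\mathcal C$ for all $\sigma$ and all $\beta\le\beta_0$. Lemma 1 gives $\mathrm{KL}(P_{\Sigma_\sigma},P_I)\le Cm\beta^2$. Apply Lemma 2 with $\beta^2=c\min(1,p/m)$ and $c$ small. □

### A.1 Proof of Theorem 1

**Lower bound.** Proposition 1 gives (A.3) at degree nine. We reach degree three by adding auxiliary assets.

Let $N=2k$ be the largest even integer with $7N\le p$. Take a cubic $0.95$-expander on $N$ vertices, called *roots*, and let $r=0.97$. It has $3N$ directed edges, called *arcs*. For a function $f$ on roots and a function $g$ on arcs, define

$$(Ef)(x,y)=\frac{f(x)}{\sqrt3},\qquad (Ff)(x,y)=\frac{f(y)}{\sqrt3},\qquad (Sg)(x,y)=g(y,x).$$

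Then $E^\top E=F^\top F=I$, $E^\top F=B$, $SE=F$ and $S^2=I$.

*Step 1: a matrix of degree three.* For $b>0$ and $|s|<1$, put $\alpha=\{(1-s^2)r^2-s^2\}/(1+b)$. On the roots and two copies of the arcs, define

$$\Psi_{b,s}=\begin{pmatrix}(1+\alpha)I&E^\top&0\\[2pt] E&\dfrac{I-sS}{1-s^2}+\dfrac2bI&-\dfrac2bI\\[6pt] 0&-\dfrac2bI&\dfrac2b(I+FF^\top)\end{pmatrix}.$$

A root is adjacent to its three outgoing arcs in the first copy. An arc in the first copy is adjacent to its tail, its reversal and its second copy. An arc in the second copy is adjacent to its first copy and to the two other arcs with the same head. This graph is cubic. Adding $p-7N$ isolated assets of unit variance gives $G_p$.

*Step 2: elimination.* As $FF^\top$ is a projection, eliminating the third block turns the second diagonal block into

$$L=(I+sS)^{-1}+FF^\top/b.$$

By the Woodbury formula,

$$E^\top L^{-1}E=I+sB-(B+sI)^2\{(1+b)I+sB\}^{-1}.$$

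The Schur complement on the roots, $(1+\alpha)I-E^\top L^{-1}E$, is therefore the following function of $B$:

$$\alpha-sx+\frac{(x+s)^2}{1+b+sx}=\frac{(1-s^2)\{x^2-2t_b(s)x+r^2\}}{1+b+sx},\qquad t_b(s)=\frac s{2(1+b)}\Big(\frac{b^2}{1-s^2}-1-r^2\Big). \tag{A.4}$$

Put $\widetilde\Psi_{b,s}=\frac{1+b}{(1-s^2)r^2}\Psi_{b,s}$. If $t_b(s)=r\cos\phi$, the root block of $\widetilde\Psi_{b,s}^{-1}$ equals

$$\Big(I+\frac s{1+b}B\Big)\Omega_\phi^{-1}. \tag{A.5}$$

*Step 3: two solutions of opposite sign.* The function $t_b$ is odd and continuous, and $t_2(0.9)>r$. Fix $s_0\in(2r/(1+r^2),1)$. Then $t_{b_0}(s_0)<-r$ for some small $b_0>0$. So for each $\phi$ there exist $|s_+|\le0.9$ and $|s_-|\le s_0$ with

$$t_2(s_+)=t_{b_0}(s_-)=r\cos\phi,\qquad s_+s_-\le0 .$$

For these parameters, the three pivots $\frac2b(I+FF^\top)$, $L$ and (A.4) have eigenvalues in a fixed compact subinterval of $(0,\infty)$. The unit block triangular factors of the elimination, and their inverses, have bounded norms. Hence both matrices $\widetilde\Psi$ lie in $\mathcal S(G_p,\delta_1)$ for an absolute constant $\delta_1$.

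Since $s_+s_-\le0$, a convex combination of the two matrices (A.5) equals $\Omega_\phi^{-1}$. The root blocks of elements of $\mathcal C(G_p,\delta_1)$ form a compact convex set. By (2.2), some element has root block $I-(1-r^2)\mathbf 1\mathbf 1^\top/N$.

*Step 4: decoupling.* Average this element over independent sign changes of the non-root assets. The root block is unchanged, and all other off-diagonal entries vanish. The non-root variances lie in $[\delta_1,1/\delta_1]$. Rescaling them to one gives (A.3) with $\beta_0=1-r^2$ and $\delta_0=\delta_1^2$. Lemma 3 proves the lower bound.

**Upper bound.** If $\nu=0$, let $\widehat\Sigma$ be the realized covariance matrix. If $\nu>0$, let it be the pre-averaging estimator (2.11) of CHLZ, with the full realized covariance matrix replacing its diagonal in the bias correction. For a unit vector $u$, $u^\top\widehat\Sigma u$ is then the scalar estimator computed from $u^\top Y$. This series has spot variance at most $1/\delta$ and $N(0,\nu^2)$ noise. Lemma 1 of CHLZ, and Theorem 1 of Kim and Wang (2016) as stated in Proposition 2 of CHLZ, give in the respective cases

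$$P\big(|u^\top(\widehat\Sigma-\Sigma)u|>x\big)\le Ce^{-cmx^2},\qquad 0<x\le c. \tag{A.6}$$

Take a union bound over a $1/4$-net of the sphere with at most $9^p$ points. If $p/m$ is below a small constant, then $\|\widehat\Sigma-\Sigma\|\le C\sqrt{p/m}$ with probability at least $1-Ce^{-p}$.

Now let $\widetilde\Sigma$ be symmetric with $\|\widetilde\Sigma-\Sigma\|\le x\le\delta/2$. Let $\widetilde w$ be its MVP and $h=\widetilde w-w_{\rm opt}$. Since $h^\top\widetilde\Sigma\widetilde w=h^\top\Sigma w_{\rm opt}=0$,

$$\tfrac12h^\top\Sigma h\le h^\top\widetilde\Sigma h=h^\top(\Sigma-\widetilde\Sigma)w_{\rm opt}\le\frac x\delta\,(h^\top\Sigma h)^{1/2}R_{\min}^{1/2}.$$

By (A.2),

$$\mathcal E(\widetilde w)\le4x^2/\delta^2. \tag{A.7}$$

This proves the bound for small $p/m$. Otherwise use equal weights, for which $\mathcal E\le\delta^{-2}$. □

### A.2 Proof of Theorem 2

We embed a regression-like family in $\mathcal C$ and use a conditional form of the van Trees argument (Gill and Levit (1995)). Letting the prior become diffuse relative to the noise is a standard route to exact constants in regression; see Mourtada (2022).

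Fix small $a,\epsilon\in(0,1)$ and $\eta>0$ with $\eta^2<\min(1/4,\rho)$. Let $g_1,\dots,g_p$ be i.i.d. with density proportional to $(1-g^2)^4$ on $(-1,1)$. Put

$$u_i=(1+\eta g_i)/\sqrt p,\qquad \Sigma_u=(I+uu^\top/\epsilon)^{-1}.$$

*Step 1: all $\Sigma_u$ are admissible on one graph.* Take a $\lambda$-expander $H$ of even degree on $p$ vertices, with $9\lambda^2\le\sqrt\epsilon/4$. Let $U=\operatorname{diag}(u)$, $\Lambda=\operatorname{diag}(BUu)$ and

$$B_u=UB\Lambda^{-1}BU .$$

Then $B_uu=UB\mathbf 1=u$. The second singular value of $\Lambda^{-1/2}BU$ is at most $\lambda\max_iu_i/\min_iu_i\le3\lambda$. So the other eigenvalues of $B_u$ lie in $[0,9\lambda^2]$.

Apply Proposition 1 to $B_u$ with $r^2=\epsilon/(\epsilon+\|u\|^2)\in[\epsilon/4,4/5]$. The right side of (2.2) is $\Sigma_u$. Thus $\Sigma_u\in\mathcal C(H^4,\delta)$, where $\delta$ and the degree depend only on $\epsilon$. Draw $u$ from its prior and the data from $P_{\Sigma_u}$.

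*Step 2: reduction to estimating $u$.* Put $e=\mathbf 1/\sqrt p$, $z=\sqrt p\,\widehat w$ and

$$z^*=\sqrt p\,w_{\rm opt}=\frac{\epsilon e+(u^\top e)u}{\epsilon+(u^\top e)^2}.$$

Since $u^\top e\to1$ in probability, $\|z^*-u\|\le\epsilon+o_P(1)$. For $x\perp e$ we have $|x^\top u|\le\eta\|x\|$, so $x^\top\Sigma_ux\ge(1-4\eta^2)\|x\|^2$. Also $e^\top\Sigma_u^{-1}e\ge(u^\top e)^2/\epsilon$. As $z-z^*\perp e$, (A.2) gives

$$\mathcal E(\widehat w)^{1/2}\ge(1-4\eta^2)^{1/2}\,(u^\top e)\Big(\frac{\|z-u\|}{\sqrt\epsilon}-\sqrt\epsilon-o_P(1)\Big). \tag{A.8}$$

*Step 3: the posterior.* Let $\widehat\Sigma$ be the realized covariance matrix. The posterior density of $u$ is proportional to $e^{-V}$ on a box, where

$$V(u)=\frac n{2\epsilon}u^\top\widehat\Sigma u-\frac n2\log(\epsilon+\|u\|^2)-4\sum_i\log(1-g_i^2).$$

Its Hessian is $n\widehat\Sigma/\epsilon+M+J$, where $\|M\|\le4n$ and $J$ is diagonal with

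$$J_{ii}=\frac{8p}{\eta^2}\cdot\frac{1+g_i^2}{(1-g_i^2)^2}.$$

Write $E'$ for posterior expectation and put $T=(\epsilon/n)(\widehat\Sigma+aI)^{-1}$. The density vanishes to fourth order on the boundary. Integration by parts therefore gives

$$E'[(u-z)^\top T\nabla V]=\operatorname{tr}T,\qquad E'[\nabla V\nabla V^\top]=E'\nabla^2V.$$

Expanding $E'\|u-z-T\nabla V\|^2\ge0$ yields $E'\|u-z\|^2\ge2\operatorname{tr}T-\operatorname{tr}(T^2E'\nabla^2V)$. Since $\operatorname{tr}(T^2n\widehat\Sigma/\epsilon)\le\operatorname{tr}T$ and $\|T\|\le\epsilon/(na)$,

$$\frac{E'\|u-z\|^2}\epsilon\ge\frac1n\operatorname{tr}(\widehat\Sigma+aI)^{-1}-\frac\epsilon{a^2}\Big(\frac{4p}n+\frac{E'\operatorname{tr}J}{n^2}\Big). \tag{A.9}$$

By the law of large numbers, $\operatorname{tr}J/n^2$ converges in $L^1$ to a constant, and hence so does $E'\operatorname{tr}J/n^2$. The subtracted term is thus $C_0\epsilon+o_P(1)$, with $C_0$ depending only on $a,\eta,\rho$.

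Write $\widehat\Sigma=\Sigma_u^{1/2}S_0\Sigma_u^{1/2}$, where $nS_0$ is standard Wishart. Since $\Sigma_u\preceq I$, the ordered eigenvalues of $\widehat\Sigma$ are at most those of $S_0$. By the Marchenko–Pastur theorem, the first term in (A.9) is at least $\psi(a)-o_P(1)$, where

$$\psi(a)=\rho\int(x+a)^{-1}\,\mathrm{MP}_\rho(dx).$$

As $a\downarrow0$, $\psi(a)$ increases to $\rho/(1-\rho)$ if $\rho<1$ and to $\infty$ otherwise.

*Step 4: concentration.* For large $n$, $\nabla^2V\succeq(8p/\eta^2-4n)I\succeq pI$. By the variance inequality of Brascamp and Lieb (1976), every 1-Lipschitz function of $u$ has posterior variance at most $1/p$. Hence $\|u-z\|=(E'\|u-z\|^2)^{1/2}+o_P(1)$. With (A.8) and (A.9), this gives

$$\mathcal E(\widehat w)^{1/2}\ge(1-4\eta^2)^{1/2}\big\{(\psi(a)-C_0\epsilon)_+^{1/2}-\sqrt\epsilon\big\}-o_P(1),$$

uniformly in $\widehat w$. Choose $a$ and $\eta$ small, and then $\epsilon$ small. The probability that $1+\mathcal E(\widehat w)>A$ tends to one under the prior, and so does its supremum over $u$. □

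### A.3 Proof of Theorem 3

Take a cubic $0.95$-expander $H$ on $2k=2\lfloor p/2\rfloor$ vertices. Let $G_p=H^2$, with an isolated asset of unit variance if $p$ is odd. Put $r=0.97$, $\beta=1-r^2$ and $h=\lceil c_0n^{1/4}\rceil$, with $c_0$ small.

Let $\phi(t)$ move from $0$ to $\pi$ and back with period $h/n$, with occupation measure $\mu$ in each direction. Then $\cos\phi(t)$ is the semicircle quantile function evaluated at a triangular wave. That quantile function is Hölder of order $2/3$.

Let $P_\sigma$ have spot covariance $D_\sigma\Omega_{\phi(t)}^{-1}D_\sigma$, where $D_\sigma=\operatorname{diag}(\mathbf 1_k,\sigma)$. Since $\Omega_\phi$ is affine in $\cos\phi$ and well conditioned, $\|\Sigma_t-\Sigma_s\|\le C(n|t-s|/h)^{2/3}$. This is (2.3).

By (2.2), the average of $\Sigma_t$ over a period is $\Sigma_\sigma$. The partial sums $T_\ell=\sum_{i\le\ell}(\overline\Sigma_i-\Sigma_\sigma)$ therefore satisfy $\|T_\ell\|\le Ch$. In particular the ICV matrix is within $Ch/n$ of $\Sigma_\sigma$. With $T=\operatorname{diag}(T_\ell)$,

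$$\operatorname{diag}(\overline\Sigma_\ell-\Sigma_\sigma)=T-(I-\Delta)T(I-\Delta)^\top=\Delta T+T\Delta^\top-\Delta T\Delta^\top .$$

We have $\|K^{1/2}\Delta\|^2\le1/(n\nu^2)$, $\|\Delta\|\le2$ and $\|K^{1/2}\otimes I_p\|_F^2\le Cp\sqrt n$. After multiplication by $K^{1/2}$ on both sides, each of the last three terms has squared Frobenius norm at most $Cph^2/\sqrt n$. Lemma 1 gives

$$\mathrm{KL}(P_\sigma,P_I)\le C\big(\sqrt n+ph^2/\sqrt n\big).$$

This is at most $k/32$ if $c_0$ is small and $p/\sqrt n$ is large. Lemma 2 completes the proof. □

### A.4 Proof of Theorem 4

**Part (i).** Suppose $\tau<1$. Write $\Sigma_t^{-1}=\Lambda(I-A)$, with $\Lambda$ its diagonal. The matrix $A$ is supported on $G$ and has absolute row sums at most $\tau$, and $\Sigma_t=\sum_jA^j\Lambda^{-1}$. Hence

$$\max_i\sum_{j:\ \mathrm{dist}(i,j)>q}|(\Sigma_t)_{ij}|\le C\chi^q,\qquad q\ge0. \tag{A.10}$$

If instead $d=2$, write $\Sigma_t^{-1}=\frac12(\delta+\delta^{-1})(I-A)$, where $\|A\|\le\chi$. By the Neumann series, entries at distance $j$ are at most $C\chi^j$. Each row has at most two of them, so (A.10) holds again. Integrating shows that (A.10) also holds for $\Sigma$.

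Assume that $\log p/m$ is small, as otherwise equal weights suffice. By (A.6), polarization and a union bound, all entries of $\widehat\Sigma-\Sigma$ are at most $\xi=C\sqrt{\log p/m}$ in absolute value with probability at least $1-C/p$. Soft-threshold $\widehat\Sigma$ at $\xi$ to obtain $\widetilde\Sigma$. On this event, $|\widetilde\Sigma_{ij}-\Sigma_{ij}|\le\min(2\xi,|\Sigma_{ij}|)$.

A ball of radius $q$ has at most $2d^q$ vertices. Bounding the spectral norm by the largest absolute row sum gives

$$\|\widetilde\Sigma-\Sigma\|\le4\xi d^q+C\chi^q.$$

For $q=\lfloor\log(1/\xi)/\log(d/\chi)\rfloor$, this is at most $C\xi^a$. Apply (A.7) if $C\xi^a\le\delta/2$, and use equal weights otherwise.

**Part (ii).** Take an expander $H$ on $N=2k=2\lfloor p/2\rfloor$ vertices, adding an isolated asset if $p$ is odd. For $0<\eta\le1/6$, call $I-A$ a *small perturbation of range $D_0$* if $A$ is a polynomial in $B$ of degree at most $D_0$ with absolute row sums at most $3\eta$. Such a matrix has eigenvalues in $[1-3\eta,1+3\eta]$. It satisfies Assumption C with $\tau=3\eta/(1-3\eta)$.

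Let $\mathcal Z$ be the set of matrices $M$ such that both $I+M$ and $I-M$ are averages of inverses of small perturbations of range $D_0$. This set is compact, convex and symmetric.

Let $Y$ be a polynomial in $B$ of degree at most $D_0/2$, with absolute row sums at most one. For $j\ge1$, average $(I-2\eta\cos\phi\,Y+\eta^2Y^2)^{-1}$ against the probability measures $\{1\pm U_j/(j+1)\}\mu$. By (A.1) the result is $I\pm\eta^jY^j/(j+1)$. Hence

$$(\eta/2)^jY^j\in\mathcal Z. \tag{A.11}$$

**Lemma 4.** *Let $h$ be a real power series with radius of convergence greater than one. There exist $D_0$ and $c>0$, depending only on $h$ and $\eta$, such that $c\,h(B)\in\mathcal Z$.*

*Proof.* Choose $\zeta>1$ with $\sum_l|h_l|\zeta^l<\infty$, and an integer $q$ with $\zeta^q\ge12/\eta$. Put $D_0=2q^2+2$. For $l<q^2$, (A.11) with $j=1$ gives $(\eta/2)B^l\in\mathcal Z$.

For $l\ge q^2$, write $l=qj+i$ with $0\le i<q\le j$. For $z\in[-1,1]$ put $Y_z=B^q(I+zB)/2$. The coefficient of $z^i$ in $Y_z^j$ is $2^{-j}\binom jiB^l$.

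By Bernstein's growth inequality, a polynomial of degree at most $j$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^j$ on the unit circle. Its coefficients are therefore at most $3^j$. By the Hahn–Banach theorem, each coefficient is an integral over $[-1,1]$ against a signed measure of mass at most $3^j$. With (A.11), this gives $(\eta/12)^jB^l\in\mathcal Z$, and so $\zeta^{-l}B^l\in\mathcal Z$. Summing the series proves the lemma. □

*Cases (a) and (b).* Let $\lambda<x_0<1$ and $y_0>0$ satisfy $x_0^2+y_0^2>1$. Let $W$ be a real polynomial with $W(0)=1$ and no zero in the closed unit disc. Define

$$\omega_y(x)=W(x)\,\frac{(x-x_0)^2+y^2}{x_0^2+y^2},\qquad 0\le y\le y_0.$$

These polynomials are uniformly bounded, and bounded away from zero, on $[-\lambda,\lambda]\cup\{1\}$. Average $1/\omega_y$ with the probability density $y^2/\{Z(x_0^2+y^2)\}$ on $[0,y_0]$, where $Z$ normalizes. With $z=x-x_0$, the result is

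$$f(x)=\frac1{ZW(x)}\int_0^{y_0}\frac{y^2\,dy}{z^2+y^2}=h(x)-\frac{\pi z_+}{ZW(x)},\qquad h(x)=\frac{y_0+z\arctan(z/y_0)+\pi z/2}{ZW(x)}.$$

The function $h$ is analytic away from the zeros of $W$ and the rays $\{x_0+iy:|y|\ge y_0\}$. It is therefore analytic in a disc of radius greater than one. The only eigenvalue of $B$ above $x_0$ is $1$, so

$$f(B)=h(B)-c_3\mathbf 1\mathbf 1^\top/N$$

for a constant $c_3>0$. By Lemma 4, for every sufficiently small $c>0$, $I-ch(B)$ is an average of inverses of small perturbations. Finally,

$$\frac{c}{1+c}f(B)+\frac1{1+c}\{I-ch(B)\}=\frac{I-cc_3\mathbf 1\mathbf 1^\top/N}{1+c}.$$

Dividing all the precision matrices by $1+c$ gives (A.3) on a fixed power of $H$. By Lemma 3, it remains to choose parameters so that Assumptions A and C hold.

For (b), take $W=1$, $x_0=1/2$ and $y_0=1$. Then $\omega_y(x)=1-(x-x^2)/(1/4+y^2)$, which is within $8\lambda$ of one on the spectrum of $B$. For small $\lambda,\eta,c$, all eigenvalues lie in $[\delta,1/\delta]$.

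For (a), take $W(x)=\sum_{j=0}^{J-1}(1-j/J)x^j$. Its coefficients are positive and strictly decreasing, so by the Eneström–Kakeya theorem it has no zero in the closed unit disc. Moreover,

$$(1-x)^2W(x)=1-(1+1/J)x+x^{J+1}/J .$$

By continuity we can choose $y_0$ small, and then $x_0$ close to one with $x_0^2+y_0^2>1$, so that the nonconstant coefficients of every $\omega_y$ have absolute sum at most $1+3/J$. The off-diagonal absolute row sums of $\omega_y(B)$ are then at most $1+3/J$.

Since $\omega_y(0)=1$ and $|(B^l)_{ii}|\le\lambda+1/N$ for $l\ge1$, the diagonal entries of $\omega_y(B)$ are at least $1-(1+3/J)(\lambda+1/N)$. Assumption C thus holds for the given $\tau>1$ when $J$ is large and $\lambda$ is small. The small perturbations satisfy it as well, and Assumption A holds for some constant $\delta$.

*Case (c).* Take a cubic $0.95$-expander. Choose $\eta$ so that small perturbations satisfy A and C. Let $q=\lfloor\epsilon(\log m)/4\rfloor$ and $G_p=H^{2q}$, whose degree is at most $3\cdot4^q\le m^\epsilon$. Fix $j$, depending only on $\epsilon$, such that $0.95^{qj}\le1/m$ for large $m$.

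By (A.11) with $Y=B^q$, the matrices $\Gamma_\sigma=I-\beta D_\sigma B^{qj}D_\sigma$ lie in $\mathcal C$ for $\beta\le(\eta/2)^j$. They satisfy

$$\|\Gamma_\sigma-\Sigma_\sigma\|\le\beta/m,\qquad\|\Gamma_\sigma-I\|_F^2\le\beta^2(1+p/m^2).$$

Lemmas 1 and 2 apply with $\beta^2=c\min(1,p/m)$ and $c$ small. □

### A.5 Proof of Theorem 5

Section A.1 established (A.3). Let $\beta\le\min(\beta_0/2,1/3)$. Write $v_\sigma=(e+u)/\sqrt2$, where $e$ and $u$ are unit vectors supported on the first and second groups of $k$ assets. Let $\Pi$ project onto the second group.

The average of $I-2\beta v_\sigma v_\sigma^\top$ over $\sigma$ is $I-\beta(ee^\top+\Pi/k)$. Averaging this with $I+\beta\Pi/k\in\mathcal C$ shows that

$$\Sigma_*=I-\beta ee^\top/2\in\mathcal C.$$

We compare $P_*=P_{\Sigma_*}$ with the uniform mixture $\overline P$ of the $P_{\Sigma_\sigma}$.

After diagonalizing $K$, the data under $P_\Sigma$ are independent vectors $N(0,\Sigma+(\kappa_j^{-1}-1)I)$, $j\le n$. Standardize them under $P_*$. Under $P_{\Sigma_\sigma}$ their covariances become $I+H_j$, where

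$$H_j=-a_j(eu^\top+ue^\top)-b_juu^\top,\qquad 0\le a_j,b_j\le\beta\kappa_j .$$

For an independent copy $\widetilde\sigma$, put $g=\sigma^\top\widetilde\sigma/k$. Then

$$\det(I-H_j\widetilde H_j)=1-2a_j^2g-b_j^2g^2+a_j^4g^2\ge1-3\beta^2\kappa_j^2|g|.$$

Gaussian integration gives

$$1+\chi^2(\overline P,P_*)=E\prod_j\det(I-H_j\widetilde H_j)^{-1/2}\le E\exp(Cm\beta^2|g|).$$

Take $\beta^2=c\min(1,\sqrt k/m)$. Since $\sqrt k\,g$ is sub-Gaussian, the total variation distance between $\overline P$ and $P_*$ is at most $1/10$ for small $c$.

At least half of the sign vectors have $\sigma^\top\mathbf 1\ge0$. For these,

$$\mathbf 1^\top\Sigma_\sigma^{-1}\mathbf 1-\mathbf 1^\top\Sigma_*^{-1}\mathbf 1\ge\frac{\beta k}{2-2\beta}-\frac{\beta k}{2-\beta}\ge\frac{\beta^2k}4 .$$

Both quadratic forms lie in $[p,2p]$. So, for a small constant $c'$, no number is within relative error $c'\beta^2$ of both minimum risks.

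Let $\mathcal A$ be the event that $\widehat R$ has this accuracy for $\Sigma_*$. If $P_*(\mathcal A)\le4/5$, the theorem holds at $P_*$. Otherwise $\overline P(\mathcal A)>7/10$, so $\mathcal A$ and $\{\sigma^\top\mathbf 1\ge0\}$ occur together with probability greater than $1/5$. The theorem then holds at some $P_{\Sigma_\sigma}$. □
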